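\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[a4paper,top=2.5cm,bottom=2.5cm,left=2.2cm,right=2.2cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist[enumerate]{label=(\roman*),nosep}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\tp}{\intercal}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tti}[1]{\|#1\|_{2\to\infty}}
\newcommand{\mA}{\mat A}\newcommand{\mB}{\mat B}\newcommand{\mE}{\mat E}
\newcommand{\mG}{\mat G}\newcommand{\mH}{\mat H}\newcommand{\mI}{\mat I}
\newcommand{\mO}{\mat O}\newcommand{\mP}{\mat P}\newcommand{\mQ}{\mat Q}
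\newcommand{\mU}{\mat U}\newcommand{\mX}{\mat X}\newcommand{\mY}{\mat Y}
\newcommand{\mZ}{\mat Z}
\newcommand{\bP}{\bar{\mat P}}
\newcommand{\hU}{\hat{\mat U}}\newcommand{\hX}{\hat{\mat X}}\newcommand{\hY}{\hat{\mat Y}}
\newcommand{\hZ}{\hat{\mat Z}}\newcommand{\hG}{\hat{\mat G}}\newcommand{\hH}{\hat{\mat H}}
\newcommand{\hD}{\hat{\mat D}}\newcommand{\tX}{\tilde{\mat X}}
\newcommand{\bxi}{\bm\xi}\newcommand{\bnu}{\bm\nu}
\newcommand{\bXi}{\bm\Xi}\newcommand{\bL}{\bm\Lambda}
\newcommand{\bPi}{\bm\Pi}\newcommand{\hPi}{\hat{\bm\Pi}}
\newcommand{\DX}{\bm\Delta_X}\newcommand{\DY}{\bm\Delta_Y}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{\textbf{Exact centring and a phase transition for\\ doubly unfolded adjacency spectral embedding}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly unfolded adjacency spectral embedding (DUASE) estimates the latent positions of a network with $n$ nodes, $K$ layers and $T$ time points. Baum, Sanna Passino and Gandy proved a two-to-infinity norm bound and a central limit theorem for DUASE when $K\asymp T=O(\log n)$ and the sparsity factor satisfies $\rho\gg n^{-1/4}\log n$. We extend both results, for the unmodified estimator, to arbitrary relative sizes of $n$, $K$ and $T$, including fixed $n$. The correct centre is a deterministic nonlinear distortion of the latent positions, which can be arbitrarily larger than the noise. Computing it shows that, at superlogarithmic degree, the original central limit theorem holds in the window $T/(nK^2)\ll\rho\ll n/T$, and in general fails beyond either end. Around the correct centre, normality persists even when $nK\rho$ is bounded, down to an explicit sharp threshold, below which the embedding loses a latent dimension. We also give a corrected estimator which removes the distortion.
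\end{abstract}

\section{Introduction}

Relational data are often recorded repeatedly, and for several kinds of relation at once. A computer network, for instance, produces one graph for each port and each time window. \citet{Baum24} proposed the dynamic multiplex random dot product graph (DMPRDPG) as a model for such data. They estimate its parameters by doubly unfolded adjacency spectral embedding (DUASE), which requires one singular value decomposition. Their main results are a bound of order $\{\log(n)/(\rho nT)\}^{1/2}$ on the largest error of a layer-specific latent position, and a central limit theorem for each position. Both assume that
\begin{equation}\label{eq:old}
n\to\infty,\qquad K\asymp T=O(\log n),\qquad \rho\gg n^{-1/4}\log n .
\end{equation}
These conditions exclude a network with a few layers which is monitored for a long time, a network with a fixed set of nodes, and a network whose snapshots have bounded degrees.

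In this work, we determine the behaviour of DUASE without \eqref{eq:old}. Our main results, Theorems~\ref{thm:tti} and~\ref{thm:clt}, are a two-to-infinity norm bound and a central limit theorem around an explicit deterministic matrix $\mX^*$. It suffices that $n$ and $nK\rho$ exceed constants and that $nT\rho\gg\log(nK)$. Under \eqref{eq:old} they imply the two original theorems, with a bound which is smaller by a factor $\rho^{1/2}$. Theorem~\ref{thm:bias} shows that $\mX^*$ differs from the latent positions by a relative amount $1/(nK\rho)+1/n$, and this gives the range of validity of the original central limit theorem. Theorem~\ref{thm:phase} identifies the exact constant which $nK\rho$ must exceed. Theorem~\ref{thm:corr} shows how the distortion can be removed.

\subsection{Background on graphs}

We consider directed graphs without self-loops on a common node set $[n]=\{1,\dots,n\}$, $n\ge2$. For each layer $k\in[K]$ and time $t\in[T]$ there is an adjacency matrix $\mA^{k,t}\in\{0,1\}^{n\times n}$ with zero diagonal. Put $N=nK$ and $M=nT$. The doubly unfolded adjacency matrix $\mA\in\{0,1\}^{N\times M}$ has $\mA^{k,t}$ as its $(k,t)$-th block. We index its rows by $a=(i,k)$ or $a'=(i',k')$ and its columns by $b=(j,t)$, so that $\mA_{ab}=\mA^{k,t}_{i,j}$.

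\subsection{Notation}

\paragraph{Matrices.} The $a$-th row of $\mat M$, written as a column vector, is $\mat M_a$. The spectral and Frobenius norms are $\norm{\mat M}$ and $\norm{\mat M}_F$. We also use $\tti{\mat M}=\max_a\norm{\mat M_a}$ and the largest absolute row sum $\norm{\mat M}_\infty$. Eigenvalues $\lambda_\ell$ and singular values $\sigma_\ell$ are listed in decreasing order, and leading eigenvectors refer to this order. Standard basis vectors are written $e_a$.

\paragraph{Asymptotic notation.} Positive constants $C$ and $c$, and those implicit in $O(\cdot)$, may change between occurrences. They depend only on the dimension $d$ and on the constants $\kappa,\gamma$ of Section~\ref{sec:ass}. Limits are taken along sequences of models in which $d,\kappa,\gamma$ are fixed and everything else may vary. The symbols $O_p$ and $o_p$ denote boundedness and convergence to zero in probability. For a bounded sequence of deterministic matrices $\bm\Sigma$, we write $\bm\zeta\rightsquigarrow\mathcal N(0,\bm\Sigma)$ if $\bm\zeta$ converges in distribution to $\mathcal N(0,\bm\Sigma_\infty)$ along every subsequence on which $\bm\Sigma$ has a limit $\bm\Sigma_\infty$.

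\subsection{Summary}

Section~\ref{sec:background} reviews earlier work, and Section~\ref{sec:model} sets out the model and assumptions. The main results are in Section~\ref{sec:results}. Section~\ref{sec:inference} treats clustering and the corrected estimator. Proofs are given in the supplementary material.

\section{Background}\label{sec:background}

DUASE extends the unfolded adjacency spectral embedding of \citet{Jones21}, which is the case of a single row of blocks. \citet{Corneck26} adapted it to Poisson processes on the edges, with numbers of layers and time bins which are $o(n^{1/2})$. For a single graph, uniform eigenvector bounds and row-wise limit theorems are known at logarithmic degree \citep{Abbe20,Xie24a}. The gain in sparsity over \eqref{eq:old} for bounded $K$ and $T$ is therefore to be expected, and it is not our main point.

For long matrices, it is well known that the diagonal of $\mA\mA^\tp$ biases the singular vectors. \citet{Florescu16} showed that, in a bipartite blockmodel, the singular vectors can localise at densities where deleting this diagonal still succeeds. Later work has concentrated on modified estimators, based on diagonal deletion \citep{Cai21,Lei23} or on iterative imputation of the diagonal \citep{Zhang22,Agterberg22,Yan24}. The closest result for networks is that of \citet{Xie24b}. It gives a two-to-infinity bound and a central limit theorem for a bias-corrected embedding of polynomially many undirected layers, possibly of bounded degree, whose expected adjacency matrices have exactly low rank.

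For unmodified eigenvectors, bias expansions were obtained by \citet{Fan22} and \citet{XieZhang24}. \citet{Liu26} prove perturbation bounds which contain a term for the bias caused by unequal row variances, and reach rectangular matrices by dilation. These results require the signal to dominate the noise in spectral norm, at least by a constant factor.

Our results differ in three respects. The bias is absorbed into the centring to all orders, so that the fluctuations of the unmodified embedding are resolved even when the bias is as large as the positions. The limit theorem extends to the exact point at which the embedding breaks down. Finally, we account for the absent self-loops. They give $\Ex\mA$ a rank which typically exceeds $d$, and they create a second bias which lies off the diagonal of $\mA\mA^\tp$.

The proofs use the leave-one-out scheme of \citet{Abbe20}, applied to a Gram matrix as in \citet{Cai21}, and a concentration inequality of \citet{Cai22}. The threshold comes from the usual eigenvalue equation for finite-rank perturbations \citep[see, for example,][]{BGN11}.

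\section{Dynamic multiplex random dot product graphs}\label{sec:model}

\subsection{Model}

We condition on the latent positions throughout, so they may have any dependence across nodes, layers and times.

\begin{definition}[DMPRDPG; \citealp{Baum24}]
Let $\bxi\in\mathbb R^{N\times d}$, $\bnu\in\mathbb R^{M\times d}$ and $\rho\in(0,1]$, with $d<\min(N,M)$. Set $\mX=\rho^{1/2}\bxi$ and $\mY=\rho^{1/2}\bnu$, and suppose that $\mP=\mX\mY^\tp$ has entries in $[0,1]$. Let $\mP_0$ agree with $\mP$ where $i=j$ and vanish elsewhere, and put $\bP=\mP-\mP_0$. Under the DMPRDPG, the entries $\mA_{ab}\sim\mathrm{Bernoulli}(\bP_{ab})$ are independent.
\end{definition}

Four scalars govern the results:
\[
\alpha=nT\rho,\qquad \beta=nK\rho,\qquad \tau=\frac{1+\beta^{-1}}{\alpha^{1/2}},\qquad \theta=\frac1\beta+\frac1n .
\]
Here $\alpha$ and $\beta$ are the scales of the row and column sums of $\mA$. We shall see that $\tau$ is the relative size of the noise in the embedding, and $\theta$ that of the distortion.

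\subsection{Doubly unfolded adjacency spectral embedding}

\begin{definition}[DUASE; \citealp{Baum24}]
Let $\hU\hD\hat{\mat V}^\tp$ be the rank-$d$ truncated singular value decomposition of $\mA$. The left and right embeddings are $\hX=\hU\hD^{1/2}$ and $\hY=\hat{\mat V}\hD^{1/2}$.
\end{definition}

We state all results for $\hX$. Those for $\hY$ follow by transposing $\mA$, which exchanges $(K,\bxi,\beta)$ with $(T,\bnu,\alpha)$. The columns of $\hU$ are eigenvectors of $\mA\mA^\tp$, whose mean is
\[
\bm\Gamma=\bP\bP^\tp+\diag(s_a),\qquad s_a=\sum_b\bP_{ab}(1-\bP_{ab}).
\]
We compare them with the eigenvectors of $\bm\Gamma$, rather than with those of $\mP\mP^\tp$.

\begin{definition}[Population embedding]
Let $\mU\in\mathbb R^{N\times d}$ contain $d$ leading orthonormal eigenvectors of $\bm\Gamma$. The population embedding is $\mX^*=\mU\mU^\tp\mX$. The least squares alignment of $\hX$ with it is $\mQ_X=\hD^{-1/2}\hU^\tp\mX^*$, taken to be zero if $\hD$ is singular.
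\end{definition}

The matrix $\mQ_X$ plays the role of $\mat W_X^{-1}$ in \citet{Baum24}. We also write
\[
\bL=\frac{\diag\{\lambda_1(\bm\Gamma),\dots,\lambda_d(\bm\Gamma)\}}{\alpha\beta},\qquad S_a=\frac{s_a}{\alpha\beta},\qquad \mZ=N^{1/2}\mU,\qquad \mH=\frac{\mZ^\tp\bxi}{N},
\]
so that $\mX^*=\rho^{1/2}\mZ\mH$.

\subsection{Key assumptions and sparsity}\label{sec:ass}

Let $\DX=\bxi^\tp\bxi/N$ and $\DY=\bnu^\tp\bnu/M$. The first assumption involves only these pooled moments, so individual layers and time points may be degenerate.

\begin{assumption}\label{ass:1}
For some $\kappa\ge1$, $\max(\tti{\bxi},\tti{\bnu})\le\kappa$ and $\min\{\lambda_d(\DX),\lambda_d(\DY)\}\ge\kappa^{-1}$.
\end{assumption}

The second is a spectral gap.

\begin{assumption}\label{ass:2}
For some $\gamma>0$, $\lambda_d(\bm\Gamma)\ge\max_as_a+\norm{\mP_0}^2+\gamma\alpha\beta$.
\end{assumption}

\emph{Assumption~\ref{ass:2} follows from Assumption~\ref{ass:1}, with $\gamma=1/(4\kappa^2)$, whenever $n\ge4\kappa^3$ and $\beta\ge4\kappa^4$.} To see this, permute $\mP_0$ into $n$ diagonal blocks of size $K\times T$. This gives the first of the inequalities
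\begin{equation}\label{eq:P0}
\norm{\mP_0}\le\kappa^2(\alpha\beta)^{1/2}/n,\qquad \sigma_d(\mP)\ge(\alpha\beta)^{1/2}/\kappa .
\end{equation}
By Weyl's inequality, $\lambda_d(\bm\Gamma)-\norm{\mP_0}^2\ge\min_as_a+\alpha\beta/(2\kappa^2)$ if $n\ge4\kappa^3$. Moreover, $\max_as_a\le\kappa^2\alpha\le\alpha\beta/(4\kappa^2)$. If the $s_a$ are all equal, no condition on $\beta$ is needed.

The last assumption is used only to locate the phase transition.

\begin{assumption}\label{ass:3}
The empirical distribution of the rows $\bxi_a$ converges weakly to a law $F$. In addition, $\DY\to\tilde{\bm\Delta}_Y$, $M^{-1}\sum_b\bnu_b\to\bm\mu$, and $\max_a\bxi_a^\tp\bm\mu\to g_*$, where $g_*=\max\{x^\tp\bm\mu:x\in\operatorname{supp}F\}$.
\end{assumption}

\section{Theoretical results}\label{sec:results}

The first result is non-asymptotic, and holds simultaneously for all nodes and layers.

\begin{theorem}[Two-to-infinity norm bound]\label{thm:tti}
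Under Assumptions~\ref{ass:1} and~\ref{ass:2}, there is a constant $C$ with the following property. If $L\ge\log N$ and $C\tau^2L\le1$, then with probability at least $1-e^{-L}$ the matrix $\mQ_X$ is invertible and
\[
\tti{\hX\mQ_X-\mX^*}\le C\Big(1+\frac1{nK\rho}\Big)\Big(\frac{L}{nT}\Big)^{1/2}.
\]
\end{theorem}

When $\beta$ is bounded below and $L=\log N$, the sparsity condition reads $nT\rho\ge C\log(nK)$. This order is necessary for uniform consistency. Indeed, if $\kappa^2\rho\le1/2$ and $\alpha\le\log(N)/(4\kappa^2)$, the rows of $\mA$ are independently empty with probability at least $N^{-1/2}$. DUASE maps empty rows to the origin, whereas a fixed fraction of the rows of $\mX^*$ have norm of order $\rho^{1/2}$.

For the limit theorem, define
\[
\bm\Psi_a=\frac{\Cov\{(\mA\mA^\tp\mZ)_a\}}{\alpha(1+\beta)^2},\qquad
\bm\Sigma_a=\mH^\tp(\bL-S_a\mI)^{-1}\bm\Psi_a(\bL-S_a\mI)^{-1}\mH ,
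\]
and let $\mat V_a=\alpha^{-1}\sum_b\mP_{ab}(1-\mP_{ab})\bnu_b\bnu_b^\tp$.

\begin{theorem}[Central limit theorem]\label{thm:clt}
Suppose that Assumptions~\ref{ass:1} and~\ref{ass:2} hold, $N\to\infty$ and $\tau^2\log N\to0$. For any deterministic choice of the row $a$,
\[
\frac{(nT)^{1/2}}{1+\beta^{-1}}\,(\hX\mQ_X-\mX^*)_a\rightsquigarrow\mathcal N(0,\bm\Sigma_a).
\]
Moreover, $\bm\Sigma_a=\DY^{-1}\mat V_a\DY^{-1}+O(\theta)$.
\end{theorem}

There is no upper bound on $T$, and $n$ may be fixed if $K\to\infty$. The matrix $\DY^{-1}\mat V_a\DY^{-1}$ is the finite-sample form of the covariance of \citet{Baum24}, which is thus recovered when $\theta\to0$.

We next describe the centre. Let $\bPi_0$ be the orthogonal projector onto the column space of $\bxi$, and put $\bm\Omega_j=T^{-1}\sum_t\bnu_{(j,t)}\bnu_{(j,t)}^\tp$. Define $\mat R=(\mI-\bPi_0)\mat R^0$, where $\mat R^0$ has rows
\[
\mat R^0_a=\DY^{-1}\big(S_a\DX^{-1}-n^{-1}\bm\Omega_i\big)\bxi_a,\qquad a=(i,k).
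\]
The first term reflects unequal degrees, and the second the absent self-loops.

\begin{theorem}[Distortion]\label{thm:bias}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}:
\begin{enumerate}
\item $\tti{\mX^*-\mX}\le C\rho^{1/2}\theta$, $\tti{\mat R}\le C\theta$, and $\tti{\mX^*-\mX-\rho^{1/2}\mat R}\le C\rho^{1/2}\theta^2$;
\item $\mZ_a=(\bL-S_a\mI)^{-1}\mH\DY\bxi_a+O(1/n)$, uniformly in $a$.
\end{enumerate}
\end{theorem}

Part (ii) remains informative when $\beta$ is bounded. In a large sparse graph $S_a$ is nearly linear in $\bxi_a$, so each coordinate of the embedding estimates a linear-fractional function of the latent position. Part (i) settles when DUASE can be centred at $\mX$ itself.

\begin{corollary}[Range of validity of the original centring]\label{cor:window}
Suppose that Assumption~\ref{ass:1} holds and $\theta\le1/(4\kappa^4)$. In (ii) and (iii), suppose also that $N\to\infty$ and $\alpha/\log N\to\infty$.
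\begin{enumerate}
\item If $L\ge\log N$ and $\alpha\ge CL$, then with probability at least $1-e^{-L}$,
\[
\tti{\hX\mQ_X-\mX}\le C\Big\{\Big(\frac L{nT}\Big)^{1/2}+\frac1{nK\rho^{1/2}}+\frac{\rho^{1/2}}n\Big\}.
\]
\item If $\alpha^{1/2}\theta^2\to0$, then $(nT)^{1/2}(\hX\mQ_X-\mX)_a-\alpha^{1/2}\mat R_a\rightsquigarrow\mathcal N(0,\DY^{-1}\mat V_a\DY^{-1})$. The shift $\alpha^{1/2}\mat R_a$ vanishes if $\alpha^{1/2}\theta\to0$, that is, if
\begin{equation}\label{eq:window}
\frac{T}{nK^2}\ll\rho\ll\frac nT .
\end{equation}
\item For each $c_0>0$ there is $c_1=c_1(d,\kappa,c_0)>0$ with the following property. Suppose that $\alpha^{1/2}\theta\to\infty$, $\norm{\mat R}_F\ge c_0N^{1/2}\theta$ and $\theta\le c_1$. Then, with probability tending to one, for every $\mQ\in\mathbb R^{d\times d}$ at least $c_1N$ rows of $\hX\mQ-\mX$ have norm at least $c_1\rho^{1/2}\theta$.
\end{enumerate}
\end{corollary}

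In (iii), the errors of these rows diverge on the scale $(nT)^{-1/2}$, whatever alignment is used. The condition on $\mat R$ says that the leading distortion is not linear. For example, take $d=1$, and give half of the nodes the positions $(\xi,\nu)=(1/4,1/2)$ and the others $(1/2,1/4)$, in all layers and at all times. In the second group $s_a$ is larger by at least $c\alpha$, and $\bm\Omega_i$ is smaller. Hence $\mat R^0_a/\bxi_a$ differs between the groups by at least $c\theta$, and the condition holds for all $K,T,\rho$. Neither end of \eqref{eq:window} can therefore be improved, and DUASE can be inconsistent for fixed $n$.

Under \eqref{eq:old}, the first term in (i) dominates and \eqref{eq:window} holds. Appendix~\ref{app:original} deduces the two theorems of \citet{Baum24} in their original form.

The last result shows that the constant lower bound on $\beta$ reflects a real phase transition. Under Assumption~\ref{ass:3}, define
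\[
\mat J(w)=\tilde{\bm\Delta}_Y^{1/2}\Big\{\int\frac{xx^\tp}{w-x^\tp\bm\mu}\,F(dx)\Big\}\tilde{\bm\Delta}_Y^{1/2}\quad(w>g_*),\qquad
\beta_*=\frac1{\sup_{w>g_*}\lambda_d\{\mat J(w)\}}\in[0,\infty).
\]

\begin{theorem}[Phase transition]\label{thm:phase}
Suppose that Assumptions~\ref{ass:1} and~\ref{ass:3} hold, $n\to\infty$, $\alpha/\log N\to\infty$ and $nK\rho\to\beta_\infty\in[0,\infty)$.
\begin{enumerate}
\item If $\beta_\infty>\beta_*$, then Assumption~\ref{ass:2} eventually holds with a fixed $\gamma$. Thus Theorems~\ref{thm:tti}--\ref{thm:bias} apply, and $N^{-1/2}\sigma_d(\hU^\tp\bxi)$ is bounded away from zero with probability tending to one.
\item If $\beta_\infty<\beta_*$, then $N^{-1/2}\sigma_d(\hU^\tp\bxi)=o_p(1)$. More precisely, the column space of $\hU$ contains a unit vector $u$ such that $N^{-1/2}\norm{\bxi^\tp u}=o_p(1)$ and, for every $\delta>0$,
\[
\sum_{a:\ \bxi_a^\tp\bm\mu\le g_*-\delta}u_a^2=o_p(1).
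\]
\end{enumerate}
\end{theorem}

Below the threshold, one direction of the embedding is asymptotically orthogonal to all the latent coordinates, and is carried by the rows of highest expected degree. Additional time points do not repair this.

\section{Subsequent inference tasks on DMPRDPG}\label{sec:inference}

\subsection{Clustering under the stochastic blockmodel}

In the setting of Theorem~\ref{thm:phase}, let the $\bxi_a$ take $d$ linearly independent values $x_1,\dots,x_d$, in limiting proportions $\pi_1,\dots,\pi_d>0$. Above the threshold, Theorem~\ref{thm:bias}(ii) gives $\mZ_a=z_h+o(1)$ uniformly over community $h$, for some vectors $z_h$. Since $\mZ^\tp\mZ=N\mI$, the vectors $\pi_h^{1/2}z_h$ are asymptotically orthonormal. By Theorem~\ref{thm:tti}, the rows of $N^{1/2}\hU$ form $d$ separated clusters of vanishing diameter. The communities are therefore recovered exactly with probability tending to one, although each snapshot has bounded average degree.

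For $d=2$, write $g_h=x_h^\tp\bm\mu$ and $\mat C_{hh'}=x_h^\tp\tilde{\bm\Delta}_Yx_{h'}$, and suppose that $g_1>g_2$. Letting $w\downarrow g_1$ in $\lambda_2(\mat J)=\det(\mat J)/\lambda_1(\mat J)$ gives
\[
\beta_*=\frac{(g_1-g_2)\,\mat C_{11}}{\pi_2\det\mat C}.
\]
With two equal communities and block probabilities $\rho\left[\begin{smallmatrix}3&1\\1&1\end{smallmatrix}\right]$, the second latent dimension is lost exactly when $nK\rho$ falls below $10$.

\subsection{Removing the distortion}

If $\mX$ itself is of interest, both biases can be removed by imputation, in the spirit of \citet{Scheinerman10}, \citet{Zhang22} and \citet{Xie24b}. To deal with the self-loops, we impute a separate Gram matrix for each destination node. Let $\mA_{[j]}$ be the $N\times T$ matrix formed by the columns $(j,t)$, $t\in[T]$, of $\mA$. Let $\mathcal I_j$ be the set of pairs $(a,a')$ for which $a=a'$, $i=j$ or $i'=j$.

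\begin{definition}[Corrected embedding]\label{def:corr}
Let $\check{\mU}$ contain $d$ leading orthonormal eigenvectors of $\mA\mA^\tp$ with its diagonal set to zero. Starting from $\tX=\mat 0\in\mathbb R^{N\times d}$ and $\mO_1=\dots=\mO_n=\mat 0\in\mathbb R^{d\times d}$, repeat the following step $1+\lceil\log M\rceil$ times. For each $j$, let $\tilde{\mG}_j$ equal $\tX\mO_j\tX^\tp$ on $\mathcal I_j$ and $\mA_{[j]}\mA_{[j]}^\tp$ elsewhere. Then set, in this order,
\[
\mO_j\leftarrow\check{\mU}^\tp\tilde{\mG}_j\check{\mU}\quad(j\in[n]),\qquad
\tX\leftarrow\Big(\sum_j\tilde{\mG}_j\Big)\check{\mU}\Big(\sum_j\mO_j\Big)^{-1}.
\]
\end{definition}

\begin{theorem}[Corrected embedding]\label{thm:corr}
Under Assumption~\ref{ass:1}, there are constants $n_0$ and $C$, depending only on $d$ and $\kappa$, with the following property. If $n\ge n_0$, $L\ge\log N$ and $C\tau^2L\le1$, then with probability at least $1-e^{-L}$ the iteration is well defined, $\tilde{\mQ}=\check{\mU}^\tp\mX$ is invertible, and
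\[
\tti{\tX\tilde{\mQ}-\mX}\le C\Big(1+\frac1{nK\rho}\Big)\Big(\frac L{nT}\Big)^{1/2}.
\]
If $\theta\to0$, $\alpha/\log N\to\infty$ and $\log K=o(n^2)$, then $(nT)^{1/2}(\tX\tilde{\mQ}-\mX)_a\rightsquigarrow\mathcal N(0,\DY^{-1}\mat V_a\DY^{-1})$.
\end{theorem}

The bound holds for fixed $n\ge n_0$ and on both sides of $\beta_*$. The limit theorem does not require \eqref{eq:window}.

\section{Conclusion and discussion}

DUASE concentrates uniformly and has Gaussian rows far outside the regime \eqref{eq:old}. What changes is the centre, which may be replaced by the latent positions in the window \eqref{eq:window}. The embedding retains all $d$ dimensions down to the threshold $nK\rho=\beta_*$.

We have treated directed graphs and a fixed dimension $d$, and have left open the critical case $\beta_\infty=\beta_*$. We do not claim that Theorem~\ref{thm:corr} is optimal when $nK\rho\to0$. In that regime, the bounds of \citet{Cai21} and \citet{Xie24b}, for models with an exactly low-rank mean, have a better dependence on the sparsity.

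\appendix
\begin{center}{\LARGE\textbf{SUPPLEMENTARY MATERIAL}}\end{center}

Assumption~\ref{ass:1} is in force throughout. Appendix~\ref{app:inter} treats two Gram matrices at once, distinguished by $\chi\in\{0,1\}$. For $\chi=1$, let $\hG=\mA\mA^\tp/(\alpha\beta)$ and impose Assumption~\ref{ass:2}. For $\chi=0$, let $\hG$ be the same matrix with its diagonal set to zero, assume that $n$ exceeds a large constant, and put $\gamma=1/(2\kappa^2)$. Propositions~\ref{prop:norm} and~\ref{prop:row} need neither of these extra conditions. The case $\chi=0$ is used only for Theorem~\ref{thm:corr}.

\section{Intermediate results and proofs}\label{app:inter}

Write $\mE=\mA-\bP$, $\mG=\Ex\hG$ and $\bXi=\hG-\mG$. Then $\bXi=\sum_{j=1}^n\bXi_{[j]}$, where $\bXi_{[j]}$ is the contribution of the columns in $\mA_{[j]}$. These summands are independent and centred. We have $\mG=\mB+\mat S$, with $\mB=\bP\bP^\tp/(\alpha\beta)$ and $\mat S=\diag(S_a)$, where for $\chi=0$ we redefine $S_a=-\mB_{aa}$.

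In both cases $(\mU,\bL)$ are the $d$ leading eigenpairs of $\mG$, and $\mZ,\mH$ are defined from them as before. The matrix $\hU$ contains the $d$ leading eigenvectors of $\hG$. We set
\[
\bPi=\mU\mU^\tp,\qquad \hPi=\hU\hU^\tp,\qquad \hZ=\hPi\mZ,\qquad \mG_0=\bxi\DY\bxi^\tp/N,\qquad \varepsilon=\tau L^{1/2}.
\]
Direct multiplication gives
\begin{equation}\label{eq:B}
\mB_{aa'}=N^{-1}\bxi_a^\tp\big\{\DY-n^{-1}(\bm\Omega_i+\bm\Omega_{i'}-1_{\{i=i'\}}\bm\Omega_i)\big\}\bxi_{a'} .
\end{equation}
Hence $\tti{\mB}\le CN^{-1/2}$ and $\norm{\mB-\mG_0}_\infty\le C/n$. Also, $\norm{\mG-\mG_0}\le\norm{\mG-\mG_0}_\infty$, which is at most $C\theta$ for $\chi=1$ and $C/n$ for $\chi=0$.

\begin{proposition}[Population quantities]\label{prop:pop}
We have $\lambda_d(\mG)\ge\gamma+\max\{0,\lambda_{d+1}(\mG),\max_aS_a\}$ and $\tti{\mZ}+\norm{\mH}+\norm{\mH^{-1}}\le C$.
\end{proposition}

\begin{proof}
Let $\chi=1$. Since $\mP$ has rank $d$, Weyl's inequality gives $\lambda_{d+1}(\bm\Gamma)\le\norm{\mP_0}^2+\max_as_a$. The first claim then follows from Assumption~\ref{ass:2}. That assumption also gives $\norm{\bP^\tp u}^2\ge\norm{\mP_0}^2+\gamma\alpha\beta$ for every unit vector $u$ in the column space of $\mU$. By \eqref{eq:P0},
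\[
c(\alpha\beta)^{1/2}\le\norm{\bP^\tp u}-\norm{\mP_0}\le\norm{\mP^\tp u}\le\kappa(\alpha\beta/N)^{1/2}\norm{\bxi^\tp u},
\]
so $\norm{\mH^{-1}}\le C$.

For $\chi=0$, we have $S_a\le0$, $\lambda_d(\mG)\ge\kappa^{-2}-C/n$ and $\lambda_{d+1}(\mG)\le C/n$. Moreover, $\mH\DY\mH^\tp=\mU^\tp\mG_0\mU=\bL+O(1/n)$. The same conclusions follow.

In both cases $\norm{\mH}\le\kappa$, and the $a$-th row of $\mG\mZ=\mZ\bL$ reads
\begin{equation}\label{eq:Z}
(\bL-S_a\mI)\mZ_a=(\mB\mZ)_a .
\end{equation}
Thus $\norm{\mZ_a}\le\gamma^{-1}\tti{\mB}N^{1/2}\le C$.
\end{proof}

We next control the noise. Since $e^L\ge N\ge2$ below, a union bound over $CN^3$ events of probability $e^{-rL}$ only changes the constant $r$.

\begin{proposition}[Spectral norm]\label{prop:norm}
For each $r\ge1$ there is a constant $C_r$ such that, if $\log N\le L\le\alpha$, then $\norm{\bXi}+\max_j\norm{\bXi_{[j]}}\le C_r\varepsilon$ with probability at least $1-e^{-rL}$.
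\end{proposition}

\begin{proof}
We use only independence and $\bP_{ab}\le\kappa^2\rho$, so the argument applies to $\bXi_{[j]}$ after setting the other columns to zero. Deleting the diagonal at most doubles the norm. It therefore suffices to bound
\[
\mA\mA^\tp-\bm\Gamma=\mE\bP^\tp+\bP\mE^\tp+\mat W,\qquad \mat W=\mE\mE^\tp-\diag(s_a),
\]
by a multiple of $\alpha\beta\varepsilon=(1+\beta)(\alpha L)^{1/2}$. By Bernstein's inequality, all entries of $\mE\bP^\tp$ are at most $C_r\rho(\alpha L)^{1/2}$ in absolute value, with the required probability. Its norm is then at most $C_r\beta(\alpha L)^{1/2}$.

For $\mat W$ we use \citet[Theorem~3.5]{Cai22}. If $\mE$ has independent centred entries bounded by one, and its variances have row sums at most $\sigma_R^2$ and column sums at most $\sigma_C^2$, that theorem gives
\[
\Ex\norm{\mE\mE^\tp-\Ex\mE\mE^\tp}\le C\{\sigma_R\sigma_C+\sigma_C^2+\sigma_R(\log N)^{1/2}+\log N\}.
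\]
Hence $\Ex\norm{\mat W}\le m_0$, where $m_0=C\{(\alpha\beta)^{1/2}+\beta+(\alpha L)^{1/2}\}\le C(1+\beta)(\alpha L)^{1/2}$.

To obtain a tail bound, put $\bar s=\kappa^2\alpha$ and $\phi=\norm{[\mE,\diag(\bar s-s_a)^{1/2}]}$, so that $\phi^2=\bar s+\lambda_1(\mat W)$. This is a convex $1$-Lipschitz function of the independent variables $\mA_{ab}\in[0,1]$. Therefore $\mathbb P(\phi>\Ex\phi+x)\le e^{-x^2/2}$ \citep[Theorem~6.10]{BLM13}. As $\Ex\phi\le(\bar s+m_0)^{1/2}$, we get, with the required probability,
\begin{equation}\label{eq:W}
\lambda_1(\mat W)\le2m_0+C_r(\alpha L)^{1/2}.
\end{equation}

Finally, $-\mat W$ is the sum over the columns $y$ of $\mE$ of the independent centred matrices $\Ex yy^\tp-yy^\tp$, each with largest eigenvalue at most one. The sum of their expected squares is dominated by $\sum_y\Ex(\norm y^2yy^\tp)$, which is diagonal with entries at most $v=C\alpha(1+\beta)$. The one-sided matrix Bernstein inequality \citep[Theorem~1.4]{Tropp12} gives $\mathbb P\{\lambda_1(-\mat W)\ge x\}\le N\exp\{-x^2/(2v+2x/3)\}$. Take $x=C_r(1+\beta)(\alpha L)^{1/2}$.
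\end{proof}

The next result averages over the column sums of $\mA$ instead of bounding their maximum. This avoids losing logarithmic factors when $\beta$ is bounded.

\begin{proposition}[Rows and bilinear forms]\label{prop:row}
Let $v\in[-1,1]^N$.
\begin{enumerate}
\item If $v$ is a function of the rows of $\mA$ other than $a$, then for $0<y\le\alpha$ and $x>0$,
\[
\mathbb P\{|(\bXi v)_a|>(C+2x)\tau y^{1/2}\}\le4e^{-xy}.
\]
\item If $u,v$ are deterministic and $\norm u\le1$, then $\Ex(u^\tp\bXi v)^2\le C\tau^2$. Also, $\Ex\norm{\bXi e_a}^2\le C\tau^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Put $w_b=\chi v_a+\sum_{a'\ne a}\mA_{a'b}v_{a'}$. Then $\alpha\beta(\bXi v)_a=I_1+I_2$, where
\[
I_1=\sum_b\mE_{ab}w_b,\qquad I_2=\sum_{a'\ne a}v_{a'}\sum_b\bP_{ab}\mE_{a'b}.
\]
We have $|w_b|\le(1+\beta)q_b$, where $q_b=(1+\sum_{a'\ne a}\mA_{a'b})/(1+\beta)$. The $q_b$ are independent, and
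\begin{equation}\label{eq:q}
\Ex e^{2q_b}\le\exp\{2+\kappa^2\beta(e^{2/(1+\beta)}-1)\}\le C .
\end{equation}
Let $0<\lambda\le1/(1+\beta)$. Condition on the rows other than $a$, and use $e^z\le1+z+z^2e^{|z|}$. This gives
\[
\Ex e^{\pm\lambda I_1}\le\Ex\prod_b\{1+\kappa^2\rho\lambda^2(1+\beta)^2q_b^2e^{q_b}\}\le\exp\{C\lambda^2(1+\beta)^2\alpha\}.
\]
Next, $|I_2|$ is at most the average over all $a'$ of $|\sum_bN\bP_{ab}\mE_{a'b}|$. The weights $N\bP_{ab}$ are deterministic and at most $\kappa^2\beta$, so each inner sum obeys the same exponential bound. By Jensen's inequality, both $\Ex e^{\lambda|I_1|}$ and $\Ex e^{\lambda|I_2|}$ are at most $2\exp\{C\lambda^2(1+\beta)^2\alpha\}$. Apply Markov's inequality with $\lambda=(y/\alpha)^{1/2}/(1+\beta)$.

(ii) Expanding in the entries of $\mE$,
\[
\alpha\beta\,u^\tp\bXi v=\sum_{a,b}l_{ab}\mE_{ab}+\sum_b\sum_{a<a'}(u_av_{a'}+u_{a'}v_a)\mE_{ab}\mE_{a'b},
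\]
where $l_{ab}=\chi u_av_a+\sum_{a'\ne a}\bP_{a'b}(u_av_{a'}+u_{a'}v_a)$. Thus $|l_{ab}|\le C(1+\beta)(|u_a|+N^{-1/2})$. The terms are uncorrelated, so the variance is at most $C\alpha(1+\beta)^2+C\alpha\beta\le C(\alpha\beta\tau)^2$. For the last claim, $(\mA\mA^\tp)_{aa'}$ has variance at most $CM\rho^2$ if $a\ne a'$, and $C\alpha$ if $a=a'$. Sum over $a'$.
\end{proof}

\begin{proposition}[Uniform perturbation bound]\label{prop:unif}
If $L\ge\log N$ and $\varepsilon\le c$, then with probability at least $1-e^{-L}$,
\[
\norm{\bXi}+\max_j\norm{\bXi_{[j]}}+\tti{\hZ-\mZ}+N^{1/2}\tti{\bXi\hU}\le C\varepsilon,
\]
together with $N^{1/2}\tti{\hU}\le C$ and $\norm{\hPi-\bPi}\le C\norm{\bXi\mU}\le1/2$.
\end{proposition}

\begin{proof}
Note that $\varepsilon\le1$ implies $L\le\alpha$. Let $\bXi^{(a)}$ be $\bXi$ with row and column $a$ set to zero. Let $\hPi^{(a)}$ be the leading rank-$d$ eigenprojector of $\mG+\bXi^{(a)}$, and put $\hZ^{(a)}=\hPi^{(a)}\mZ$. These matrices do not involve row $a$ of $\mA$. Apply Proposition~\ref{prop:norm}, and apply Proposition~\ref{prop:row}(i) with $y=L$ to the normalised columns of each $\hZ^{(a)}$. With probability at least $1-e^{-L}$,
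\begin{equation}\label{eq:event}
\norm{\bXi}+\max_j\norm{\bXi_{[j]}}\le C\varepsilon,\qquad \norm{(\bXi\hZ^{(a)})_a}\le C\varepsilon\tti{\hZ^{(a)}}\quad\text{for all }a .
\end{equation}
We work on this event.

Since $\norm{\bXi^{(a)}}\le\norm{\bXi}\le\gamma/4$, the $d$-th eigenvalue of each of $\mG$, $\hG$ and $\mG+\bXi^{(a)}$ exceeds the $(d+1)$-th eigenvalue of each by at least $\gamma/2$. The Davis--Kahan theorem gives $\norm{\hPi-\bPi}\le C\norm{\bXi\mU}\le1/2$, $\norm{\hPi^{(a)}-\bPi}\le1/2$, and $\norm{\hPi-\hPi^{(a)}}\le C\norm{(\bXi-\bXi^{(a)})\hPi^{(a)}}$. In particular, $\hZ=N^{1/2}\hU(\hU^\tp\mU)$, where the singular values of $\hU^\tp\mU$ lie in $[1/2,1]$. The same holds for $\hZ^{(a)}$ and its eigenvectors. Consequently,
\begin{equation}\label{eq:loo}
\norm{\hZ-\hZ^{(a)}}\le C\norm{(\bXi-\bXi^{(a)})\hZ^{(a)}}\le C\big\{\norm{(\bXi\hZ^{(a)})_a}+\norm{\bXi}\norm{\hZ^{(a)}_a}\big\}\le C\varepsilon\tti{\hZ^{(a)}}.
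\end{equation}
For small $\varepsilon$ this gives $\tti{\hZ^{(a)}}\le2\tti{\hZ}$. Combining \eqref{eq:event} and \eqref{eq:loo}, we obtain $\tti{\bXi\hZ}\le C\varepsilon\tti{\hZ}$.

As $\hG$ commutes with $\hPi$, we have $\hG\hZ=\hZ\bL+\hPi\bXi\mZ$. Subtracting $\mG\mZ=\mZ\bL$ yields
\begin{equation}\label{eq:key}
(\hZ-\mZ)\bL-\mat S(\hZ-\mZ)=\bXi\hZ+\mB(\hZ-\mZ)-\hPi\bXi\mZ .
\end{equation}
Row $a$ of the left-hand side is $(\bL-S_a\mI)(\hZ-\mZ)_a$, and $\norm{(\bL-S_a\mI)^{-1}}\le1/\gamma$. On the right-hand side,
\[
\tti{\mB(\hZ-\mZ)}\le C\norm{\hPi-\bPi}\le C\varepsilon,\qquad
\tti{\hPi\bXi\mZ}\le N^{1/2}\tti{\hU}\norm{\bXi}\le C\varepsilon\tti{\hZ}.
\]
Thus $\tti{\hZ-\mZ}\le C\varepsilon(1+\tti{\hZ})$. Since $\tti{\mZ}\le C$ and $\varepsilon$ is small, $\tti{\hZ}\le C$. All the claims follow, using $N^{1/2}\hU=\hZ(\hU^\tp\mU)^{-1}$.
\end{proof}

We now identify the leading term of \eqref{eq:key}. For either value of $\chi$, let $\bm\Psi_a=\tau^{-2}\Cov\{(\bXi\mZ)_a\}$. For $\chi=1$ this agrees with Section~\ref{sec:results}.

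\begin{proposition}[Linearisation]\label{prop:lin}
Suppose that $N\to\infty$ and $\tau^2\log N\to0$. Then $\norm{\hPi-\bPi}=O_p(\tau)$, and
\[
(\bXi\hZ)_a=(\bXi\mZ)_a+o_p(\tau),\qquad (\hZ-\mZ)_a=(\bL-S_a\mI)^{-1}(\bXi\mZ)_a+o_p(\tau).
\]
Moreover, $\tau^{-1}(\bXi\mZ)_a\rightsquigarrow\mathcal N(0,\bm\Psi_a)$ and $\bm\Psi_a=\mH\mat V_a\mH^\tp+O(\theta)$.
\end{proposition}

\begin{proof}
Take $L=\log N$, so that $\varepsilon\to0$ and the event \eqref{eq:event} has probability tending to one. Proposition~\ref{prop:row}(ii), applied to the columns of $\mZ$, shows that for deterministic $u$,
\begin{equation}\label{eq:iso}
\Ex\norm{u^\tp\bXi\mU}^2\le C\tau^2\norm u^2/N .
\end{equation}
Summing over $u=e_1,\dots,e_N$ gives $\norm{\bXi\mU}=O_p(\tau)$, and hence $\norm{\hPi-\bPi}=O_p(\tau)$. We consider the three terms on the right of \eqref{eq:key} in turn.

For the first, split $\hZ-\mZ=(\hZ^{(a)}-\mZ)+(\hZ-\hZ^{(a)})$. Proposition~\ref{prop:row}(i) with $y=1$, Proposition~\ref{prop:row}(ii) and \eqref{eq:loo} give
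\[
\norm{\{\bXi(\hZ-\mZ)\}_a}\le O_p(\tau)\tti{\hZ^{(a)}-\mZ}+\norm{\bXi e_a}\norm{\hZ-\hZ^{(a)}}=O_p(\tau\varepsilon).
\]

For the third, \eqref{eq:iso} gives $\norm{\hPi\bXi\mU}\le\norm{\mU^\tp\bXi\mU}+\norm{\hPi-\bPi}\norm{\bXi}=o_p(\tau)$. Since $N^{1/2}\tti{\hU}\le C$, it follows that $(\hPi\bXi\mZ)_a=o_p(\tau)$.

For the second, put $\mat F=(\hPi-\bPi)\mU$. Row $a$ of $\mB(\hZ-\mZ)$ is $\mat F^\tp u$, where $u=N^{1/2}\mB e_a$ is deterministic and bounded. We have $\norm{\bPi\mat F}\le\norm{\hPi-\bPi}^2=o_p(\tau)$. Also, \eqref{eq:key} can be written as
\[
\mat F\bL-\mG\mat F=\bXi\mU+\bXi\mat F-\hPi\bXi\mU=\bXi\mU+o_p(\tau),
\]
with the remainder measured in spectral norm. Let $\mat M_\ell$ be the inverse of $\lambda_\ell(\mG)\mI-\mG$ on the range of $\mI-\bPi$, extended by zero. It is deterministic, with norm at most $1/\gamma$. Then $(\mI-\bPi)\mat Fe_\ell=\mat M_\ell\bXi\mU e_\ell+o_p(\tau)$. Applying \eqref{eq:iso} to $\mat M_\ell u$ gives $\mat F^\tp u=o_p(\tau)$. This proves both expansions.

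For normality, let $\bm\eta_b=(\chi\mZ_a+\sum_{a'\ne a}\mA_{a'b}\mZ_{a'})/(1+\beta)$, which is independent of $\mA_{ab}$. Then
\[
\tau^{-1}(\bXi\mZ)_a=\alpha^{-1/2}\sum_b\{\mA_{ab}\bm\eta_b-\Ex(\mA_{ab}\bm\eta_b)\}
\]
is a sum of independent vectors. By \eqref{eq:q}, $\Ex\norm{\mA_{ab}\bm\eta_b}^p\le C\rho$ for $p=2,3$. So $\bm\Psi_a$ is bounded, and the third absolute moments of the summands add up to $O(\alpha^{-1/2})=o(1)$. Lyapunov's theorem applies along every subsequence on which $\bm\Psi_a$ converges. Finally,
\[
\bm\Psi_a=\alpha^{-1}\sum_b\big\{\bP_{ab}(1-\bP_{ab})(\Ex\bm\eta_b)(\Ex\bm\eta_b)^\tp+\bP_{ab}\Cov(\bm\eta_b)\big\}.
\]
We have $\sum_{a'}\mP_{a'b}\mZ_{a'}=\beta\mH\bnu_b$, and at most $K+1$ terms of this sum are missing from $(1+\beta)\Ex\bm\eta_b$. Thus $\Ex\bm\eta_b=\mH\bnu_b+O(\theta)$. Also, $\Cov(\bm\eta_b)=O(1/\beta)$, and replacing $\bP_{ab}$ by $\mP_{ab}$ in the display costs $O(1/n)$.
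\end{proof}

\section{Proof of Theorem~\ref{thm:tti}}

Work on the event of Proposition~\ref{prop:unif}, with $\chi=1$. There $\lambda_d(\hG)\ge\gamma/2$, so $\hD$ is invertible. So is $\mQ_X=(N\rho)^{1/2}\hD^{-1/2}(\hU^\tp\mU)\mH$. Since $\hX\mQ_X=\hPi\mX^*$,
\begin{equation}\label{eq:XZ}
\hX\mQ_X-\mX^*=\rho^{1/2}(\hZ-\mZ)\mH .
\end{equation}
Its two-to-infinity norm is at most $C\rho^{1/2}\tau L^{1/2}$, and $\rho^{1/2}\tau=(1+\beta^{-1})(nT)^{-1/2}$. \qed

\section{Proof of Theorem~\ref{thm:clt}}

By \eqref{eq:XZ} and Proposition~\ref{prop:lin}, the normalised error equals
\[
\tau^{-1}\mH^\tp(\hZ-\mZ)_a=\mH^\tp(\bL-S_a\mI)^{-1}\tau^{-1}(\bXi\mZ)_a+o_p(1)\rightsquigarrow\mathcal N(0,\bm\Sigma_a).
\]
Further, $S_a=O(\theta)$ and
\begin{equation}\label{eq:Lambda}
\bL=\mU^\tp\mG\mU=\mH\DY\mH^\tp+O(\theta).
\end{equation}
Substitute these and $\bm\Psi_a=\mH\mat V_a\mH^\tp+O(\theta)$ into $\bm\Sigma_a$. All the inverses involved are bounded, by Proposition~\ref{prop:pop}. Hence $\bm\Sigma_a=\DY^{-1}\mat V_a\DY^{-1}+O(\theta)$. \qed

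\section{Proofs of Theorem~\ref{thm:bias} and Corollary~\ref{cor:window}}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Part (ii) follows from \eqref{eq:Z}, because $(\mG_0\mZ)_a=\mH\DY\bxi_a$ and $\norm{\mB-\mG_0}_\infty\le C/n$.

For (i), remainders of size $N\times d$ are measured in the two-to-infinity norm. The entries of $\bPi_0=\bxi\DX^{-1}\bxi^\tp/N$ are $O(1/N)$, so $\norm{\bPi_0}_\infty\le C$ and $\mat R=O(\theta)$. Put $\bxi^*=\bPi\bxi=\mZ\mH$. Its rows are bounded, so we may assume that $\theta\le1$.

Let $\mG_1=\mG-\mG_0$. From $(\mI-\bPi_0)\mG_0=\mat 0$ we obtain $(\mI-\bPi_0)\mZ=(\mI-\bPi_0)\mG_1\mZ\bL^{-1}$. The projectors $\bPi$ and $\bPi_0$ have equal rank, so $\norm{(\mI-\bPi)\bPi_0}=\norm{(\mI-\bPi_0)\bPi}\le C\theta$. Therefore $\bPi_0\bxi^*-\bxi=-\bPi_0(\mI-\bPi)\bPi_0\bxi$ has rows of norm at most $C\tti{\bPi_0}\theta^2\norm{\bxi}\le C\theta^2$. It follows that
\begin{equation}\label{eq:dist}
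\bxi^*-\bxi=(\mI-\bPi_0)\mG_1\mZ\bL^{-1}\mH+O(\theta^2)=O(\theta).
\end{equation}

Now $\mH^\tp\mH=\bxi^\tp\bxi^*/N=\DX+O(\theta)$, so \eqref{eq:Lambda} gives $\mH^{-1}\bL\mH=\DY\DX+O(\theta)$. Hence
\[
\mZ\bL^{-1}\mH=\bxi^*(\mH^{-1}\bL\mH)^{-1}=\bxi\DX^{-1}\DY^{-1}+O(\theta).
\]
By \eqref{eq:B},
\[
(\mG_1\bxi)_a=S_a\bxi_a-\frac1n\DX\bm\Omega_i\bxi_a-\Big(\frac1{nN}\sum_{a'}\bxi_{a'}\bxi_{a'}^\tp\bm\Omega_{i'}\Big)\bxi_a+O(n^{-2}).
\]
The third term is a fixed linear function of $\bxi_a$, and is annihilated by $\mI-\bPi_0$. Substitution into \eqref{eq:dist} gives $\bxi^*-\bxi=\mat R+O(\theta^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:window}]
The bound on $\theta$ implies Assumption~\ref{ass:2} and $\tau\le2\alpha^{-1/2}$. Part (i) combines Theorems~\ref{thm:tti} and~\ref{thm:bias}. In (ii) we have $\theta\to0$, and the claim combines Theorems~\ref{thm:clt} and~\ref{thm:bias}.

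For (iii), Theorem~\ref{thm:bias} gives $\norm{\bxi^*-\bxi}_F\ge c_0N^{1/2}\theta/2$ if $c_1$ is small. Constants in this paragraph may depend on $c_0$. With probability tending to one, $\mQ_X$ is invertible and any $\mQ$ can be written as $\mQ_X(\mI+\mat M)$. Then
\[
\rho^{-1/2}(\hX\mQ-\mX)=\{\bxi^*\mat M+(\bxi^*-\bxi)\}+(\hPi-\bPi)\bxi^*(\mI+\mat M).
\]
Let $m=\norm{\mat M}+\theta$. The two matrices in braces have orthogonal column spaces, and $\sigma_d(\bxi^*)\ge cN^{1/2}$. Their sum thus has squared Frobenius norm at least $cNm^2$, while its rows have norm at most $Cm$. So at least $c'N$ of its rows have norm at least $c'm$, for a constant $c'>0$. Since $1+\norm{\mat M}\le m/\theta$, the last term has Frobenius norm at most $CN^{1/2}m\norm{\hPi-\bPi}/\theta$. By Proposition~\ref{prop:lin} and $\tau/\theta\to0$, this is $o_p(1)N^{1/2}m$, uniformly in $\mat M$. Hence only $o_p(N)$ of its rows exceed $c'm/2$ in norm, and the claim follows.
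\end{proof}

\section{Proof of Theorem~\ref{thm:phase}}

Put $g_a=\bxi_a^\tp\bm\mu$, $\bm\Phi=N^{-1/2}\bxi\tilde{\bm\Delta}_Y^{1/2}$ and $\bm\Gamma_\infty=\beta_\infty\bm\Phi\bm\Phi^\tp+\diag(g_a)$. Since $\rho=\beta/N\to0$ and $n\to\infty$, we have $\max_a|s_a/\alpha-g_a|\to0$. By \eqref{eq:B} and Proposition~\ref{prop:norm},
\begin{equation}\label{eq:lim}
\norm{\bm\Gamma/\alpha-\bm\Gamma_\infty}=o(1),\qquad \norm{\mA\mA^\tp/\alpha-\bm\Gamma_\infty}=o_p(1).
\end{equation}
For fixed $w>g_*$, the matrix $\bm\Theta=\diag(w-g_a)$ is eventually positive definite. By Assumption~\ref{ass:3}, $\mat J_n=\bm\Phi^\tp\bm\Theta^{-1}\bm\Phi\to\mat J(w)$.

(i) Choose $w>g_*$ with $\beta_\infty\lambda_d\{\mat J(w)\}>1$. The vectors $u=\bm\Theta^{-1}\bm\Phi v$, $v\in\mathbb R^d$, form a $d$-dimensional space. On it, eventually,
\[
u^\tp(\bm\Gamma_\infty-w\mI)u=v^\tp(\beta_\infty\mat J_n^2-\mat J_n)v\ge0 .
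\]
Thus $\lambda_d(\bm\Gamma_\infty)\ge w$. By \eqref{eq:P0} and \eqref{eq:lim}, Assumption~\ref{ass:2} eventually holds with $\gamma=(w-g_*)/(2\beta_\infty)$. The last claim follows from $N^{-1/2}\sigma_d(\hU^\tp\bxi)\ge\sigma_d(\mH)-\kappa\norm{\hPi-\bPi}$.

(ii) By the definition of $g_*$, the $d$-th largest $g_a$ tends to $g_*$. So $\lambda_d(\bm\Gamma_\infty)\ge g_*-o(1)$. By \eqref{eq:lim}, uniformly over unit vectors $u$ in the column space of $\hU$,
\begin{equation}\label{eq:mass}
\sum_a(g_*-g_a)u_a^2\le\beta_\infty\norm{\bm\Phi^\tp u}^2+o_p(1).
\end{equation}
Fix $w>g_*$ and a unit vector $v$ with $v^\tp\mat J(w)v\le1/\beta_*$. Requiring $\bm\Phi^\tp u$ to be a multiple of $v$ imposes $d-1$ linear constraints, so some unit vector $u$ in the column space of $\hU$ has this property. By the Cauchy--Schwarz inequality and \eqref{eq:mass},
\[
\norm{\bm\Phi^\tp u}^2=(v^\tp\bm\Phi^\tp u)^2\le(v^\tp\mat J_nv)(u^\tp\bm\Theta u)\le\frac{\beta_\infty\norm{\bm\Phi^\tp u}^2+w-g_*}{\beta_*}+o_p(1).
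\]
Hence $\sigma_d(\bm\Phi^\tp\hU)^2\le(w-g_*)/(\beta_*-\beta_\infty)+o_p(1)$. As $w>g_*$ is arbitrary, $\sigma_d(\bm\Phi^\tp\hU)=o_p(1)$.

Now let $u$ minimise $\norm{\bm\Phi^\tp u}$ among unit vectors in the column space of $\hU$. Then $N^{-1/2}\norm{\bxi^\tp u}=o_p(1)$, and the right-hand side of \eqref{eq:mass} is $o_p(1)$. Since $\max_ag_a\to g_*$, the statement on the mass of $u$ follows. \qed

\section{Proof of Theorem~\ref{thm:corr}}

Take $\chi=0$, so that $\check{\mU}=\hU$, and work on the event of Proposition~\ref{prop:unif}. Divide all $\tilde{\mG}_j$ and $\mO_j$ by $\alpha\beta$, which leaves $\tX$ unchanged. The matrix $\hH=N^{-1/2}\hU^\tp\bxi$ satisfies $\sigma_d(\hH)\ge\sigma_d(\mH)-C\varepsilon\ge c$, so $\tilde{\mQ}=(N\rho)^{1/2}\hH$ is invertible. The targets of the iteration are
\[
\mX^\circ=N^{-1/2}\bxi\hH^{-1},\qquad \mO_j^\circ=n^{-1}\hH\bm\Omega_j\hH^\tp,\qquad \mO^\circ=\sum_j\mO^\circ_j=\hH\DY\hH^\tp .
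\]
They satisfy $\hU^\tp\mX^\circ=\mI$ and $\mX^\circ\tilde{\mQ}=\mX$. Moreover, $N^{1/2}\tti{\mX^\circ}$, $n\norm{\mO_j^\circ}$ and $\norm{(\mO^\circ)^{-1}}$ are bounded.

Outside $\mathcal I_j$, the matrix $\mX^\circ\mO_j^\circ\mX^{\circ\tp}=\bxi\bm\Omega_j\bxi^\tp/(nN)$ equals the mean of $\mA_{[j]}\mA_{[j]}^\tp/(\alpha\beta)$. On $\mathcal I_j$, the matrix $\bXi_{[j]}$ vanishes. At each step, therefore,
\[
\tilde{\mG}_j=\mX^\circ\mO_j^\circ\mX^{\circ\tp}+\bXi_{[j]}+\bm\Upsilon_j,
\]
where $\bm\Upsilon_j$ equals the current $\tX\mO_j\tX^\tp-\mX^\circ\mO_j^\circ\mX^{\circ\tp}$ on $\mathcal I_j$ and is zero elsewhere. Define
\[
h=N\max_{j,a,a'}|(\bm\Upsilon_j)_{aa'}|,\qquad \zeta=\norm{\hU^\tp\bXi\hU}+\max_j\norm{\hU^\tp\bXi_{[j]}\hU}\le C\varepsilon .
\]
At the first step, $h\le C/n$.

Since $|\mathcal I_j|\le3N^2/n$ and $\tti{\hU}\le CN^{-1/2}$, we have $\norm{\hU^\tp\bm\Upsilon_j\hU}\le Ch/n$. An off-diagonal pair belongs to at most two of the sets $\mathcal I_j$. So the symmetric matrix $\bm\Upsilon=\sum_j\bm\Upsilon_j$ has $\norm{\bm\Upsilon}_\infty\le(2N+n)h/N\le3h$. Writing $\mO=\sum_j\mO_j$, the updated matrices satisfy
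\[
\max_j\norm{\mO_j-\mO_j^\circ}\le\zeta+Ch/n,\qquad \norm{\mO-\mO^\circ}\le\zeta+3h .
\]
Suppose that $h\le h_*$, a small constant, and that $\varepsilon$ is small. Then $\norm{\mO^{-1}}\le C$, and the updated embedding obeys $\tX-\mX^\circ=\{\mX^\circ(\mO^\circ-\mO)+(\bXi+\bm\Upsilon)\hU\}\mO^{-1}$. By Proposition~\ref{prop:unif},
\begin{equation}\label{eq:step}
N^{1/2}\tti{\tX-\mX^\circ-\bXi\hU(\mO^\circ)^{-1}}\le C(\zeta+h),\qquad N^{1/2}\tti{\tX-\mX^\circ}\le C(\varepsilon+h).
\end{equation}
The value $h'$ of $h$ at the next step thus satisfies
\[
h'\le C\max_j\norm{\mO_j-\mO_j^\circ}+Cn^{-1}N^{1/2}\tti{\tX-\mX^\circ}\le C_1(\zeta+\varepsilon/n+h/n).
\]

Choose $n_0\ge3C_1$ so large that initially $h\le h_*$. Take $\varepsilon$ so small that $C_1(\zeta+\varepsilon)\le h_*/2$. By induction, $h\le h_*$ at every step, and $h\le3^{1-m}+C(\zeta+\varepsilon/n)$ at step $m$. At the last step, $3^{1-m}\le1/M\le\tau^2$. Multiplying \eqref{eq:step} by $\tilde{\mQ}$ gives
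\begin{equation}\label{eq:final}
\tti{\rho^{-1/2}(\tX\tilde{\mQ}-\mX)-N^{1/2}\bXi\hU(\hH^\tp)^{-1}\DY^{-1}}\le C(\zeta+\varepsilon/n+\tau^2).
\end{equation}
Both the subtracted term and the right-hand side are $O(\varepsilon)$, which proves the uniform bound.

For the limit theorem take $L=\log N$. Then $\varepsilon/n=o(\tau)$, because $\log K=o(n^2)$. By independence and \eqref{eq:iso},
\[
\sum_j\Ex\norm{\mU^\tp\bXi_{[j]}\mU}_F^2=\Ex\norm{\mU^\tp\bXi\mU}_F^2\le C\tau^2/N .
\]
Replacing $\hU$ by $\mU$ changes $\zeta$ by at most $C\varepsilon\norm{\hPi-\bPi}$. Hence $\zeta=o_p(\tau)$. Finally, $N^{1/2}\hU(\hH^\tp)^{-1}=\hZ(\bxi^\tp\hZ/N)^{-1}$ and $\bxi^\tp\hZ/N=\mH^\tp+O(\varepsilon)$. By \eqref{eq:final} and Proposition~\ref{prop:lin},
\[
\rho^{-1/2}\tau^{-1}(\tX\tilde{\mQ}-\mX)_a=\DY^{-1}\mH^{-1}\tau^{-1}(\bXi\mZ)_a+o_p(1).
\]
The result follows because $\bm\Psi_a=\mH\mat V_a\mH^\tp+o(1)$ and $\rho^{1/2}\tau(nT)^{1/2}\to1$. \qed

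\section{Recovering the original statements}\label{app:original}

The theorems of \citet{Baum24} differ in form from Corollary~\ref{cor:window} in two ways: their latent positions are random, and their two alignments are linked.

\paragraph{Random positions.} In their setting the positions are i.i.d.\ within each layer and each time point, and uniformly bounded. The averaged second moments have full-rank limits, and the population analogue of $\mat V_a$ at $\bxi_a=x$ has a limit $\mat V_Y(x)$. Each empirical moment of $\bnu$ of order at most four is an average over $t$ of means of $n$ bounded independent variables. By Hoeffding's lemma and Jensen's inequality, it is within $n^{-1/4}$ of its expectation except with probability $Ce^{-c\sqrt n}$. The same holds for $\bxi$.

Outside these events, Assumption~\ref{ass:1} holds for large $n$, and $\DY^{-1}\mat V_a\DY^{-1}$ approaches $\tilde{\bm\Delta}_Y^{-1}\mat V_Y(\bxi_a)\tilde{\bm\Delta}_Y^{-1}$. The exceptional probabilities are summable, so their conditional versions given $\bxi_a=x$ tend to zero for almost every $x$. Integrating Corollary~\ref{cor:window}(ii) over the other positions gives their central limit theorem. Taking $L$ to be a large multiple of $\log n$ in part (i) gives the uniform bound with overwhelming probability.

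\paragraph{Linked alignments.} Their uniform bound uses $(\mQ_X^\tp)^{-1}$ to align $\hY$. Assume \eqref{eq:old} and, by symmetry, $K\le T$. Let $\mY^*$ and $\mQ_Y$ be the analogues of $\mX^*$ and $\mQ_X$. Then
\[
\mQ_X\mQ_Y^\tp=\mI-\hD^{-1/2}\hU^\tp(\mA-\mX^*\mY^{*\tp})\hat{\mat V}\hD^{-1/2}.
\]
With overwhelming probability, the diagonal entries of $\hD$ are of order $(\alpha\beta)^{1/2}$, and \eqref{eq:W} gives $\norm{\mE}\le C\alpha^{1/2}$. By \eqref{eq:P0} and Theorem~\ref{thm:bias}, $\mQ_X\mQ_Y^\tp=\mI+O(\beta^{-1/2}+n^{-1})$. The same holds for $\mQ_X^\tp\mQ_Y$, since $\mQ_X$ has bounded condition number. Replacing $\mQ_Y$ by $(\mQ_X^\tp)^{-1}=\mQ_Y(\mQ_X^\tp\mQ_Y)^{-1}$ therefore moves each row of $\hY\mQ_Y$ by $O\{(nK)^{-1/2}+\rho^{1/2}/n\}$. This is within the bound of Corollary~\ref{cor:window}(i) for the right embedding.

\end{document}
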